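\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Exact Worst-Case Latency of Asynchronous Traffic Shaping in Arbitrary Topologies for Non-Resonant Length-Rate-Quotient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a time-sensitive network with Asynchronous Traffic Shaping, end-to-end latency is bounded by adding one worst-case queuing delay per hop. This sum was known to be attained in special examples. We prove that it is the exact worst case in every topology, with or without cyclic dependencies, when flows have length-rate-quotient contracts. These include token buckets that hold one fixed-size packet. The result covers the highest credit-shaped class, and also strict priority. It needs a non-resonance condition, which holds whenever packet sizes can vary, holds for almost all rates otherwise, and cannot be dropped. Credit-shaped ports that carry control traffic also need a spacing condition, without which we bound the gap explicitly.

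The worst case is also persistent. Suppose that sources send at their contracted rates, with rationally independent frequencies or independent non-lattice packet sizes, and that there is no other traffic. Then the delay of their packets up to the last hop converges to its worst-case value. For deeper token buckets, we show that a flow that shares its route comes within an explicit correction of the bound. With no such assumption, and buckets of only two packets, the worst-case latency among $N$ flows is NP-hard to approximate within $N^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Time-Sensitive Networking (TSN) queues traffic per class, so flows can make each other more bursty from hop to hop. Asynchronous Traffic Shaping (ATS) prevents this with interleaved regulators, which restore the contract of every flow at every switch \cite{specht}. Such a regulator does not increase the worst-case delay of the FIFO system before it \cite{leboudec}. Mohammadpour, Stai, Mohiuddin and Le~Boudec \cite{source} used this fact to bound the end-to-end latency with ATS and Credit Based Shapers (CBS) by a sum of one queuing term per hop. Sums of this form are now used for deterministic networking and admission control \cite{rfc,tutorial}. They go back to the rate-controlled disciplines of \cite{zhang,georgiadis}.

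Is this sum the true worst case, or does it waste capacity? In \cite{source} it is shown to be attained on one line of switches, where a fresh competing flow enters at each hop. Later work refines the terms of the sum \cite{jiang,improved}, proves tightness at a single node \cite{improved}, or compares the sum with upper bounds for other shapers \cite{zhao}. To our knowledge, no matching lower bound is known for general networks.

There are reasons to expect none. Flows that share a link leave it one after the other, and flows that meet several times cannot be aligned freely at each meeting. Without regulators, the exact worst case in feed-forward networks is NP-hard under arbitrary multiplexing \cite{bjt}, and the known exact method for FIFO is a mixed-integer program of exponential size \cite{bs}. Additivity of local worst cases has been studied for sink trees \cite{urvoy}. Cyclic dependencies, which motivate ATS, are outside these results.

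We answer the question by using the memory of the regulators. If a source keeps sending at its contracted rate, a delay suffered by one of its packets is imposed on all later ones. The sum of these remembered delays, over all flows and ports, can only grow, and it is bounded. Take an execution in which the sum is almost as large as possible. From then on no delay can decrease, and none can increase by more than $\varepsilon$. The network therefore acts on each flow as a fixed delay line, and the sources can stage the worst case at any port they like. This would increase the sum, unless that worst case is already remembered. The argument never has to follow how flows interact, so the topology does not matter. It gives the following results.

i) For length rate quotient (LRQ) flows, the class A bound of \cite{source} is the exact worst-case latency in every non-resonant network whose ports are either free of control traffic or well spaced (Theorem~\ref{thm:exact}). Both conditions are defined in Section~\ref{subsec:notation}. A single finite history locks all flows at their worst case, up to their last hop, for as long as they keep sending at full rate.

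ii) Under the same conditions, no other design of regulator that restores the source contracts at each hop can avoid the sum of a flow's own per-hop bounds (Corollary~\ref{cor:any}).

iii) No adversary is needed. For periodic sources with rationally independent frequencies, or backlogged sources with random packet sizes, the delay up to the last hop converges to its worst case when there is no other traffic (Theorem~\ref{thm:typical}).

iv) For token buckets of any whole number of maximum-size packets, we give a lower bound of the same form as the upper bound. It applies to flows that share their route, in every non-resonant network (Theorem~\ref{thm:lb}).

v) In general, with buckets of two packets, the worst-case latency is NP-hard even to approximate (Theorem~\ref{thm:hard}).

Several ingredients come from earlier work. That a regulator keeps a running maximum is visible in its max-plus representation \cite{chang,leboudec}. The upper bound of \cite{leboudec} compares a regulator with a device of constant delay. Head-of-line blocking is used in \cite{clocks,curves} to pass delay between flows and make a regulator unstable. Our scenario at a single port adapts the one in \cite[App.~B]{source}. The new step is the extremal argument that composes these local effects across an arbitrary network.

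The model is in Section~\ref{sec:model}. Sections~\ref{sec:lrq} and~\ref{sec:lb} treat LRQ flows and token buckets. Section~\ref{sec:case} revisits the ring of \cite{source}, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendices.

\section{System Model}
\label{sec:model}

We use the model of \cite{source} and study class A, the highest credit-shaped class. A network has finitely many output ports and a finite set $F$ of class A flows. Flow $f$ follows a route $(p_1,\dots,p_h)$ of distinct ports, and its source feeds $p_1$ directly. The routes are otherwise arbitrary. We write $F_p$ for the flows that cross $p$, and $F_{pq}$ for those that cross $q$ right after $p$. Clocks are ideal. Propagation and processing times are omitted; fixing them at their maxima adds the same constants to the upper and lower bounds.

\subsection{Architecture of an Output Port}

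We drop the index $p$ when the port is clear. A port transmits at rate $c$, without preemption. It serves control-data traffic (CDT) first, then class A, then lower classes. A choice made at time $t$ takes account of the arrivals at $t$.

Class A has one FIFO queue, and its head may start only if the credit is nonnegative. The credit falls at rate $Z>0$ while class A transmits and is frozen while CDT transmits. At other times it grows at rate $I>0$ if it is negative or the queue is nonempty. A positive credit is reset to zero when the queue is empty.

Put $J=cI/(I+Z)<c$. Sending a packet of size $l$ and regaining the credit spent on it takes a time $l/J$, not counting CDT transmissions. Hence, if class A is alone and the credit is not positive, the arrival times $A_n$ and start times $Q_n$ satisfy
\begin{equation}\label{eq:lindley}
Q_n=\max\{A_n,\;Q_{n-1}+l_{n-1}/J\}.
\end{equation}
A \emph{train} is a maximal sequence of consecutive packets in which all but the first have $Q_n>A_n$.

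We call CDT and lower-priority traffic \emph{interference}. As in \cite{source}, it is constrained port by port and is otherwise arbitrary. CDT has arrival curve $\sigma+\gamma t$ with $\gamma<c$, and its packets may be arbitrarily small. Either $\sigma,\gamma>0$, or $\sigma=\gamma=0$ and the port has no CDT. Lower-priority packets have size at most $\Lambda\ge0$, and best-effort (BE) packets can have any size up to $\Lambda$.

\subsection{Flow Regulation}

The $n$th packet of $f$ has a real size $l_f(n)\in[M_f,L_f]$, where $M_f>0$, and is emitted at time $a_f(n)$. The flow has a rate $r_f>0$ and one of two contracts. Under \emph{LRQ}, a packet of size $l$ is followed by a gap of at least $l/r_f$, and we set $b_f=L_f$. Under a token bucket, or \emph{leaky bucket} (LB), at most $b_f+r_ft$ bits are sent in any closed interval of length $t$; we assume that $b_f$ is a multiple of $L_f$. An LB contract with $b_f=L_f=M_f$, the usual choice for a periodic stream \cite{zhao}, is identical to LRQ and counts as LRQ.

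Define $P_f=L_f/r_f$, $x_f=b_f-L_f$, and
\[
\theta_f(n)=a_f(1)+\frac1{r_f}\sum_{k<n}l_f(k).
\]
Let $w_f(n)=0$ for LRQ and $w_f(n)=(b_f-l_f(n))/r_f$ for LB. In both cases, nondecreasing times $X(n)$ conform to the contract if and only if, for all $m<n$,
\begin{equation}\label{eq:contract}
X(n)-\theta_f(n)\ \ge\ X(m)-\theta_f(m)-w_f(n).
\end{equation}

Sources conform to their contracts. Between $p$ and $q$, the flows of $F_{pq}$ share an interleaved regulator. This is a FIFO queue that releases its head as soon as the contract of that packet's flow allows. Thus \eqref{eq:contract} holds for the times $X_{f,p}(n)$ at which the packets of $f$ enter the queue of $p$, for every $p$ on the route. Packets released together keep their order, and other ties are broken by any fixed rule.

A source is \emph{saturated} if it emits infinitely many packets and $a_f(n)\le\theta_f(n)$ for all $n$. For LRQ this means $a_f(n)=\theta_f(n)$: the source sends exactly at its contracted rate.

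\subsection{Other Notation and Definitions}
\label{subsec:notation}

An \emph{execution} starts from an empty network with zero credits and is determined by the emissions and the interference. The \emph{worst-case latency} $W_f$ is the supremum, over all executions and all packets of $f$, of the time from emission to the end of transmission at $p_h$.

For a port, let $B=\sum_{F_p}b_f$, $\rho=\sum_{F_p}r_f$, $\bar L=\max\{\Lambda,\max_{F_p}L_f\}$, and
\[
R=J\,\frac{c-\gamma}{c},\qquad
\kappa=\frac{\gamma\bar L}{c(c-\gamma)},\qquad
T=\frac{\Lambda+\sigma}{c-\gamma}+\kappa .
\]
We assume $\rho\le R$ at every port. With $\psi_f=L_f$ for LRQ and $\psi_f=M_f$ for LB, define
\begin{align}
S(f,p)&=T_p+\frac{B_p-\psi_f}{R_p}+\frac{\psi_f}{c_p},\label{eq:S}\\
C(p,q)&=\max_{g\in F_{pq}}S(g,p),\nonumber\\
D_f&=\sum_{j<h}C(p_j,p_{j+1})+S(f,p_h).\label{eq:D}
\end{align}
We use the following results of \cite[Sec.~III and App.~A]{source}. The credit never exceeds $I\Lambda/c$. A packet of $f$ spends at most $S(f,p)$ in port $p$, and at most $C(p,q)$ in $p$ and the next regulator together. Consequently $W_f\le D_f$.

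A network is \emph{non-resonant} if, at each port, the frequencies $1/P_f$ of the flows with $M_f=L_f$ are linearly independent over $\mathbb Q$. This is no restriction if all packet sizes can vary. Otherwise it excludes a set of rates of measure zero.

A port is \emph{well spaced} if $|F_p|\ge2$, $\bar L=\Lambda$, and
\begin{equation}\label{eq:spaced}
P_{\min}\Big(1-\frac{\rho}{J}\Big)+L_{\min}\Big(\frac1J-\frac1c\Big)\ \ge\ \frac{\Lambda}{c},
\end{equation}
where $P_{\min}$ and $L_{\min}$ are the minima of $P_f$ and $L_f$ over $F_p$. The first two conditions already appear in the single-port example of \cite{source}. The third leaves room for one BE packet before the flows arrive together.

\section{Exact Latency of LRQ Flows}
\label{sec:lrq}

\subsection{Tightness in Every Topology}

Let $\kappa_p^*=0$ if $p$ has no CDT or is well spaced, and $\kappa_p^*=\kappa_p$ otherwise.

\begin{theorem}\label{thm:exact}
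Consider a non-resonant network of LRQ flows, with arbitrary routes.

(a) For every flow $f$,
\[
D_f-\sum_{j\le h}\kappa^*_{p_j}\ \le\ W_f\ \le\ D_f .
\]
In particular, $W_f=D_f$ if each port on the route of $f$ has no CDT or is well spaced.

(b) For every $\varepsilon>0$ there is an execution up to some time $t_0$ with the following property, for all flows $f$ at once. As long as the source of $f$ stays saturated, every packet that it emits after $t_0$ takes at least
\[
\sum_{j<h}\big(C(p_j,p_{j+1})-\kappa^*_{p_j}\big)-\varepsilon
\]
to enter its last port, whatever the other sources and the interference do after $t_0$.
\end{theorem}

Appendix~\ref{app:main} proves this theorem and the next two corollaries. Part (b) stops at the last port because no regulator follows it.

\begin{corollary}\label{cor:any}
In Theorem~\ref{thm:exact}, replace the interleaved regulators with any deterministic, causal and lossless devices that keep the order within each flow and whose outputs conform to the contracts. If all worst-case latencies are finite, then
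\[
W_f\ \ge\ \sum_{j\le h}\big(S(f,p_j)-\kappa^*_{p_j}\big).
\]
\end{corollary}

Minimal per-flow regulators have $W_f\le\sum_jS(f,p_j)$ by \cite[Thm.~3]{leboudec}. When the $\kappa^*_p$ vanish, they are therefore optimal among these devices, and the exact cost of interleaving is $\sum_{j<h}\big(C(p_j,p_{j+1})-S(f,p_j)\big)$.

ATS is also used without CBS, as in \cite{specht}. In that case CDT stands for all traffic of higher priority.

\begin{corollary}\label{cor:sp}
Let some or all ports serve class A by strict priority, with no credit. At these ports set $R=c-\gamma$ and $T=(\Lambda+\sigma)/(c-\gamma)$, and assume $\rho\le R$ and $\rho<c$. Then Theorem~\ref{thm:exact} holds with $\kappa_p^*=0$ at these ports, and they need no spacing condition.
\end{corollary}

\subsection{Convergence to the Worst Case}

Ordinary sources also drive the regulators to their worst case. Let
\[
S_0(f,p)=\frac{B_p-L_f}{J_p}+\frac{L_f-\Lambda_p}{c_p}.
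\]
This equals $S(f,p)$ at a port with no interference, that is, with $\sigma=\gamma=\Lambda=0$.

\begin{theorem}\label{thm:typical}
Let all flows be LRQ, with saturated sources and arbitrary start times. Assume one of the following.

(i) All packets of each flow $f$ have size $L_f$, and at each port the frequencies $1/P_f$ are linearly independent over $\mathbb Q$.

(ii) All packet sizes are independent, and those of flow $f$ have a common non-lattice law whose support contains $L_f$.

Then the following holds for any interference, almost surely in case (ii). The time that the $n$th packet of $f$ takes to enter $p_h$ is nondecreasing in $n$, and its limit $m_f$ satisfies
\[
m_f\ \ge\ \sum_{j<h}\ \max_{g\in F_{p_jp_{j+1}}}S_0(g,p_j).
\]
The limit superior of the end-to-end latency is at least $m_f+S_0(f,p_h)$. If the ports have no interference, then $m_f=\sum_{j<h}C(p_j,p_{j+1})$ and this limit superior equals $D_f$.
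\end{theorem}

See Appendix~\ref{app:typical} for the proof.

\begin{remark}
In the last case, independence of the sources gives no statistical gain in the long run on any hop but the last. A rare coincidence has to happen only once after the earlier hops have settled, because it is never forgotten. The theorem gives no rate of convergence, which may be very slow when many flows share a port.
\end{remark}

\subsection{Necessity of Non-Resonance}

\begin{proposition}\label{prop:resonance}
There is a network with no interference and two LRQ flows $f,g$, of equal fixed packet size and equal period, in which $W_f<D_f$.
\end{proposition}

The example is in Appendix~\ref{app:resonance}. Such a gain is fragile. The bound $D_f$ does not depend on the rates $r_g$, and an arbitrarily small decrease of these rates removes resonance while preserving $\rho\le R$ and \eqref{eq:spaced}. So for LRQ flows with all $\kappa_p^*=0$, no valid latency bound that is continuous in the rates can be below $D_f$, even in a resonant network.

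\section{Latency of Token-Bucket Flows}
\label{sec:lb}

We now allow any mixture of LRQ and LB contracts. In a burst that empties a full bucket, the first packet records its delay in the regulators, and the last packet suffers the recorded delay. So the bursts of two flows can hold in place everything that travels between them.

\subsection{Lower Bound on the End-to-End Delay}

Partition $F_p$ into \emph{bundles}: two flows are in the same bundle if their routes coincide from the first port up to $p$. The bundle of flows that start at $p$ is \emph{local}. A flow $u$ is \emph{isolated} at $p$ if $x_u>0$ and $\{u\}$ is a non-local bundle. LRQ flows, and flows that share their route with another flow, are never isolated.

For $g\in F_p$ not isolated at $p$, let $\Delta(g,p)$ be the sum of the following amounts over all bundles $G$ at $p$:

$\bullet$ if $G$ is local: $x_g$ if $g\in G$, and $0$ otherwise;

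$\bullet$ if $G$ is non-local and $|G|\ge2$: the minimum of $x_u+x_v$ over distinct $u,v\in G$, where $v=g$ is required if $g\in G$;

$\bullet$ if $G=\{u\}$ is non-local: $b_u$ if $u$ is isolated, and $0$ otherwise.

Define
\begin{equation}\label{eq:Shat}
\hat S(g,p)=T_p-\kappa_p+\frac{B_p-\Delta(g,p)-L_g}{R_p}+\frac{L_g}{c_p}.
\end{equation}
Let $\hat C(p,q)$ be the maximum of $\hat S(g,p)$ over the flows $g\in F_{pq}$ that are not isolated at $p$.

\begin{theorem}\label{thm:lb}
In a non-resonant network with arbitrary routes, every flow $f$ that is isolated at no port satisfies
\[
W_f\ \ge\ \sum_{j<h}\hat C(p_j,p_{j+1})+\hat S(f,p_h)+\frac{x_f}{R_{p_h}}.
\]
\end{theorem}

This is proved in Appendix~\ref{app:main}, together with two consequences.

\begin{corollary}\label{cor:lb}
Consider a non-resonant network.

(a) If all flows have the same $L_f$ and the same $b_f$, and each route in use carries at least $n\ge3$ flows, then $W_f\ge(1-2/n)D_f-\sum_j\kappa_{p_j}$ for all $f$.

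(b) If there is no CDT, all class A packets have the same size, and each route in use carries at least two LRQ flows, then $W_f=D_f$ for all $f$, whatever the depths of the other buckets.
\end{corollary}

\subsection{Hardness of the General Case}

When flows can be isolated, no efficiently computable formula comes close to $W_f$ unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon>0$, it is NP-hard to approximate $W_f$ within a factor $|F|^{1-\varepsilon}$, the parameters being rational numbers written in binary. This holds for feed-forward networks with no interference, packets of size $1$, and $b_g\le2$ for all $g$.
\end{theorem}

The reduction is in Appendix~\ref{app:hard}. It uses links of very different speeds. It gives the same $W_f$ for every choice of periods $P_g\ge1$, so the hardness is not caused by resonance.

\section{Case Study}
\label{sec:case}

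The case study of \cite{source} is a ring of five switches with a cyclic dependency. Flow $f_1$ has $L_{f_1}=1$~Kb and crosses five ports. At each of them it meets one other LRQ flow, with packets of $2$~Kb. All class A flows have rate $20$~Mbps. The ports have $c=100$~Mbps, $I=Z=50$~Mbps, $\gamma=20$~Mbps, $\sigma=4$~Kb and $\Lambda=2$~Kb. Hence $J=50$~Mbps, $R=40$~Mbps and $T=80~\mu$s. Every term of \eqref{eq:D} equals $140~\mu$s, so $D_{f_1}=700~\mu$s. In \cite{source} this value is attained on a different, acyclic network.

\subsection{Exact Worst Case on the Ring}

With fixed packet sizes, the periods of $50$ and $100~\mu$s are resonant. Suppose instead that the contracts also allow slightly shorter packets, which does not change $D_{f_1}$. The left side of \eqref{eq:spaced} is $50\times0.2+(20-10)=20~\mu$s, and $\Lambda/c=20~\mu$s. So the five ports are well spaced, and Theorem~\ref{thm:exact} gives $W_{f_1}=700~\mu$s on the ring itself.

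\subsection{Persistence of the Delay}

Transmission over the first four links takes at most $40~\mu$s in total. By Theorem~\ref{thm:exact}(b), there is a history after which every packet of a saturated $f_1$ spends almost $560~\mu$s on these four hops. This remains so if all other traffic stops.

Now remove CDT and BE traffic, and let all sources be saturated, with independent uniform packet sizes. By Theorem~\ref{thm:typical}, the delay of $f_1$ over the first four hops converges almost surely to $4\times50=200~\mu$s, which is its worst case in that network.

\section{Conclusion}
\label{sec:conclusion}

For non-resonant LRQ flows, and ports that have no CDT or are well spaced, the sum of per-hop bounds is the exact worst-case latency of ATS in every topology. In this setting no better analysis exists, and a lower latency requires a change in the network or in its configuration. With deeper buckets the sum remains close to exact when routes are shared by many similar flows, while the general problem is hard to approximate. We have not determined the exact worst case for resonant networks, for class B, for the backlog, or for regulators whose rates exceed those of the sources.

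\begin{thebibliography}{19}
\bibitem{source} E. Mohammadpour, E. Stai, M. Mohiuddin, and J.-Y. Le Boudec, ``Latency and backlog bounds in time-sensitive networking with credit based shapers and asynchronous traffic shaping,'' in \emph{Proc. ITC 30}, 2018, arXiv:1804.10608.
\bibitem{specht} J. Specht and S. Samii, ``Urgency-based scheduler for time-sensitive switched Ethernet networks,'' in \emph{Proc. ECRTS}, 2016.
\bibitem{leboudec} J.-Y. Le Boudec, ``A theory of traffic regulators for deterministic networks with application to interleaved regulators,'' \emph{IEEE/ACM Trans. Netw.}, 2018, arXiv:1801.08477.
\bibitem{rfc} N. Finn, J.-Y. Le Boudec, E. Mohammadpour, J. Zhang, and B. Varga, ``Deterministic Networking (DetNet) bounded latency,'' RFC 9320, 2022.
\bibitem{tutorial} A. Grigorjew, S. Geissler, J. Schmitt, and T. Hossfeld, ``Decentralized latency models and information flow for TSN shapers -- a tutorial,'' arXiv:2610.11999, 2026.
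\bibitem{zhang} H. Zhang and D. Ferrari, ``Rate-controlled service disciplines,'' \emph{J. High Speed Networks}, 1994.
\bibitem{georgiadis} L. Georgiadis, R. Gu\'erin, V. Peris, and K. N. Sivarajan, ``Efficient network QoS provisioning based on per node traffic shaping,'' \emph{IEEE/ACM Trans. Netw.}, 1996.
\bibitem{jiang} Y. Jiang, ``Some properties of length rate quotient shapers,'' arXiv:2107.05021, 2021.
\bibitem{improved} E. Mohammadpour, E. Stai, and J.-Y. Le Boudec, ``Improved network calculus delay bounds in time-sensitive networks,'' arXiv:2204.10906, 2022.
\bibitem{zhao} L. Zhao, P. Pop, and S. Steinhorst, ``Quantitative performance comparison of various traffic shapers in time-sensitive networking,'' \emph{IEEE Trans. Netw. Service Manag.}, 2022.
\bibitem{bjt} A. Bouillard, L. Jouhet, and E. Thierry, ``Tight performance bounds in the worst-case analysis of feed-forward networks,'' in \emph{Proc. IEEE INFOCOM}, 2010.
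\bibitem{bs} A. Bouillard and G. Stea, ``Exact worst-case delay in FIFO-multiplexing feed-forward networks,'' \emph{IEEE/ACM Trans. Netw.}, 2015.
\bibitem{urvoy} G. Urvoy-Keller, G. H\'ebuterne, and Y. Dallery, ``Traffic engineering in a multipoint-to-point network,'' \emph{IEEE J. Sel. Areas Commun.}, 2002.
\bibitem{chang} C.-S. Chang, \emph{Performance Guarantees in Communication Networks}. Springer, 2000.
\bibitem{clocks} L. Thomas and J.-Y. Le Boudec, ``On time synchronization issues in time-sensitive networks with regulators and nonideal clocks,'' arXiv:2002.04269, 2020.
\bibitem{curves} L. Thomas and J.-Y. Le Boudec, ``Network-calculus service curves of the interleaved regulator,'' arXiv:2305.18036, 2023.
\bibitem{hw} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}. Oxford Univ. Press, ch.~XXIII.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II. Wiley, 1971, ch.~XI.
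\bibitem{zuckerman} D. Zuckerman, ``Linear degree extractors and the inapproximability of max clique and chromatic number,'' \emph{Theory of Computing}, 2007.
\end{thebibliography}

\appendices

\section{Proof of Theorems~\ref{thm:exact} and~\ref{thm:lb}}
\label{app:main}

Call an execution \emph{saturated} if all sources are saturated and the interference consists only of CDT and BE packets. A \emph{continuation} after $t_0$ is a saturated execution that agrees with the given one up to time $t_0$.

\subsection{Two Lemmas}

Flow $f$ emits a \emph{burst} at time $s$ if $s=\theta_f(n)$ and it emits $b_f/L_f$ packets of size $L_f$ at time $s$, starting with packet $n$. If $n'$ is the last of them, then
\begin{equation}\label{eq:burst}
\theta_f(n)=s=\theta_f(n')-w_f(n').
\end{equation}
For an LRQ flow a burst is a single packet.

\begin{lemma}\label{lem:steer}
In a non-resonant network, fix a saturated execution, a time $t_0$, a port $p$, real offsets $(o_f)_{f\in F_p}$ and $\delta>0$. There are arbitrarily large $t$ for which the sources can continue after $t_0$, staying saturated, so that each $f\in F_p$ emits a burst in $[t+o_f,\,t+o_f+\delta]$, preceded in its flow by a packet of size $L_f$.
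\end{lemma}

\begin{proof}
Let $n_0$ be the first packet of $f$ not emitted by $t_0$. Saturation gives $\theta_f(n_0)>t_0$. From $n_0$ on, emit every packet $n$ outside the burst at time $\theta_f(n)$. Then all these packets, including the burst, satisfy $\theta_f(n)-w_f(n)\le a_f(n)\le\theta_f(n)$. So the source is saturated and obeys \eqref{eq:contract}, whatever sizes we choose outside the burst.

It remains to place some $\theta_f(n)$ in the required window. If $M_f<L_f$, the set $\bigcup_i[iM_f,iL_f]$ of sums of sizes contains a half-line. For all large $t$ we can therefore obtain $\theta_f(n)=t+o_f$ with $l_f(n-1)=L_f$. If $M_f=L_f$, the values $\theta_f(n)$ form a progression of step $P_f$. The frequencies of these flows are linearly independent over $\mathbb Q$. By Kronecker's theorem \cite{hw}, the vectors $(t/P_f \bmod 1)_f$, for $t$ beyond any given bound, are dense in the torus. This provides one $t$ for all of these flows.
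\end{proof}

The next lemma is the only part of the lower bound that depends on the scheduler.

\begin{lemma}\label{lem:port}
Fix a saturated execution up to $t_0$ and a port $p$. There is a time $t_1$ such that the following holds for all $t\ge t_1$, all $\delta>0$ and any fixed emissions after $t_0$, with no further interference at other ports.

Let $\mathcal B$ be a set of class A packets of total size $\beta$, and let $z\in\mathcal B$ have size $l$. Suppose that, for every choice of CDT and BE traffic at $p$ after $t_0$, all packets of $\mathcal B$ enter $p$ at time $t$ or later, and $z$ is the last of them.

(a) For some such choice, $z$ leaves $p$ no earlier than
\[
t+T-\kappa+\frac{\beta-l}{R}+\frac lc-\delta .
\]

(b) Suppose also that $p$ has CDT, is well spaced and carries only LRQ flows. Let $\mathcal B$ consist of one packet of each flow $f\in F_p$, preceded in its flow by a packet of size $L_f$. Suppose that these packets always enter $p$ by time $t+\eta$, where $\eta<\min\{\Lambda/c,P_{\min}\}$. Then (a) holds with $\gamma\eta/(c-\gamma)$ in place of $\kappa$.
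\end{lemma}

\begin{proof}
Stop the interference at $t_0$. The link is busy while any CDT or BE packet waits, and class A has arrival curve $B+\rho x$ with $\rho<c$. So these packets are gone after a bounded time. A positive credit is then spent or reset within a bounded time. It cannot become positive again without a lower-priority transmission. Hence there is a time $t'$, independent of later emissions, after which class A is alone and the credit is at most zero. We take $t_1$ so far beyond $t'$ that CDT may again send a full burst.

We make CDT greedy from a time $t-\tau$, and arrange that none of it is transmitted before $t$. Fix a small $\delta'>0$. With small enough packets, CDT offers at least $\sigma+\gamma(y-t+\tau)-c\delta'$ bits by any time $y\ge t$.

(a) Take $\tau=0$, and first send no BE packet. Let $y$ be the end of the last idle period of the link before $z$ starts. Each class A transmission leaves the credit negative, and only idle time can restore it. So only CDT is sent between $y$ and the start of $z$. It follows that $y\ge t$, that the credit is zero at $y$, and that the other packets of $\mathcal B$ are sent within $[t,y]$. Thus $[t,y]$ contains a time of at least $(\beta-l)/J$ without CDT transmission.

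If $\Lambda>0$, now add one BE packet of size $\Lambda$. Let it arrive during that idle period, less than $\delta'$ before $y$. The execution is unchanged until then, so this packet starts at once. Let $Q$ be the start time of $z$ in the new execution. The interval $[t,Q]$ contains a time of at least $(\beta-l)/J+\Lambda/c-\delta'$ without CDT transmission. The CDT queue is empty at $Q$, so
\[
Q-t\ \ge\ \frac{\beta-l}{J}+\frac{\Lambda+\sigma+\gamma(Q-t+\tau)}{c}-2\delta'.
\]
Solving for $Q-t$ gives
\begin{equation}\label{eq:start}
Q-t\ \ge\ \frac{\Lambda+\sigma+\gamma\tau}{c-\gamma}+\frac{\beta-l}{R}-\frac{2c\,\delta'}{c-\gamma}.
\end{equation}
Adding $l/c$ proves (a).

(b) Call a packet \emph{old} if it precedes the packet of $\mathcal B$ in its own flow. By LRQ, all old packets enter $p$ by time $t+\eta-P_{\min}<t$, and those that enter at or after $t+\eta-x$ have total size at most $\rho x$. All other packets enter at $t$ or later.

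Keep the interference off and consider the last old packet. It is the last old packet of its flow, so its size is at least $L_{\min}$. Suppose that its train begins at a time $t+\eta-x>t'$, so that $x\ge P_{\min}$. By \eqref{eq:lindley}, its transmission ends no later than
\begin{equation}\label{eq:old}
t+\eta-x\Big(1-\frac\rho J\Big)-L_{\min}\Big(\frac1J-\frac1c\Big).
\end{equation}
By \eqref{eq:spaced}, this is at most $t+\eta-\Lambda/c$. A train already in progress at $t'$ ends within a bounded time, because $\rho\le R<J$. So the same conclusion holds in that case if $t_1$ is large.

We can therefore start a BE packet of size $\Lambda-c\eta$ at time $t+\eta-\Lambda/c$. It ends at $t$. The class A queue is empty meanwhile, so the credit stays at most zero. Make CDT greedy just after this packet starts, with $\tau=\Lambda/c-\eta-\delta'$. Since $|\mathcal B|\ge2$, the link has an idle period between $t$ and the start of $z$. The argument of (a) applies and gives \eqref{eq:start}. As $\Lambda=\bar L$, the first term of \eqref{eq:start} now tends to $T-\gamma\eta/(c-\gamma)$ when $\delta'\to0$.
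\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\emph{Step 1: an almost extremal execution.} In a saturated execution, define the \emph{memory} of $f$ at a port $p$ of its route by
\[
\mu_{f,p}(t)=\max\{X_{f,p}(n)-\theta_f(n)\ :\ X_{f,p}(n)\le t\}.
\]
It is $-\infty$ until the first packet arrives and is nondecreasing in $t$. It is at most $D_f$, because $a_f(n)\le\theta_f(n)$. At the first port of $f$ it equals $0$ once $f$ has started.

Let $\Phi(t)=\sum_{f,p}\mu_{f,p}(t)$, and let $\Phi^*<\infty$ be its supremum over all saturated executions and all $t$. Fix $\varepsilon>0$. Choose a saturated execution and a time $t_0$ with $\Phi(t_0)\ge\Phi^*-\varepsilon$, and put $m_{f,p}=\mu_{f,p}(t_0)$.

In \emph{every} continuation, every packet emitted after $t_0$ satisfies
\begin{equation}\label{eq:pin}
m_{f,p}-w_f(n)\ \le\ X_{f,p}(n)-\theta_f(n)\ \le\ m_{f,p}+\varepsilon .
\end{equation}
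The left inequality is \eqref{eq:contract}, applied with the packet that attains $m_{f,p}$. If the right one failed, $\Phi$ would exceed $\Phi^*$, since none of its terms can decrease.

For a burst of $f$ at time $s_f>t_0$, \eqref{eq:burst} and \eqref{eq:pin} give, at every port $p$ of the route,
\begin{equation}\label{eq:ends}
\begin{aligned}
X_{f,p}(\text{first packet})&\le s_f+m_{f,p}+\varepsilon,\\
X_{f,p}(\text{last packet})&\ge s_f+m_{f,p}.
\end{aligned}
\end{equation}
Each of the next steps examines its own continuation, in order to learn something about the fixed numbers $m_{f,p}$.

\emph{Step 2: memories agree within a bundle.} Let $u\ne v$ be in the same bundle at $p$. They cross the same FIFO queues before $p$, so their packets enter $p$ in the order of emission. By Lemma~\ref{lem:steer}, $v$ can emit a burst an arbitrarily short time after $u$ does. The last packet of the burst of $u$ precedes the first of the burst of $v$. So \eqref{eq:ends} gives $s_u+m_{u,p}\le s_v+m_{v,p}+\varepsilon$. Letting $s_v-s_u\to0$ and using symmetry, we obtain $|m_{u,p}-m_{v,p}|\le\varepsilon$.

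\emph{Step 3: aiming a bundle.} Let $G$ be a bundle at $p$ other than an isolated flow, ordered in any way as $u_1,\dots,u_k$. Put $m_G=\min_{u\in G}m_{u,p}$. To \emph{aim} $G$ at time $y$ is to let its flows emit bursts in this order, at distinct times $s_u\in[y-m_G,\,y-m_G+\varepsilon]$. By Step 2,
\begin{equation}\label{eq:aim}
y\ \le\ s_u+m_{u,p}\ \le\ y+2\varepsilon\qquad(u\in G).
\end{equation}
By Lemma~\ref{lem:steer}, for some arbitrarily large $t$, we can aim all such bundles at once, each at $t$ or at $t+4\varepsilon$ as we please.

If $G$ is local or $k=1$, let its \emph{core} be all the packets of these bursts. Otherwise, let the core be the last packet of the burst of $u_1$, the bursts of $u_2,\dots,u_{k-1}$, and the first packet of the burst of $u_k$. We claim that, in every continuation with these emissions,
\begin{equation}\label{eq:core}
\text{the core enters $p$ during }[y,\,y+3\varepsilon].
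\end{equation}
For a local bundle this holds because $m_G=0$. For a non-local bundle with $k=1$, the burst is one packet, and both lines of \eqref{eq:ends} apply to it. For $k\ge2$, \eqref{eq:ends} and \eqref{eq:aim} show that the front packet of the core enters at $y$ or later, and its rear packet by $y+3\varepsilon$. The others stay between these two.

\emph{Step 4: each worst case is already remembered.} Let $g\in F_p$ not be isolated at $p$. Aim its bundle at $t+4\varepsilon$, with $g$ last. Aim all other bundles, except isolated flows, at $t$. In each non-local bundle of two or more flows, put first and last the two flows that attain the minimum in the definition of $\Delta(g,p)$.

Let $z$ be the first packet of the burst of $g$. Let $\mathcal B$ be the union of the cores, without the packets of $g$ that follow $z$. Its total size is $B_p-\Delta(g,p)$. By \eqref{eq:core}, all its packets enter $p$ during $[t,t+7\varepsilon]$, with $z$ last, whatever the CDT and BE traffic. By Lemma~\ref{lem:port}(a), in some continuation $z$ leaves $p$ no earlier than $t+\hat S(g,p)-\delta$.

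Suppose that $g$ goes on to a port $q$. By \eqref{eq:ends} and \eqref{eq:aim}, $z$ enters $q$ no later than
\[
s_g+m_{g,q}+\varepsilon\ \le\ t+7\varepsilon+m_{g,q}-m_{g,p}.
\]
As $\delta$ is arbitrary,
\begin{equation}\label{eq:write}
m_{g,q}-m_{g,p}\ \ge\ \hat S(g,p)-7\varepsilon .
\end{equation}

If instead $p$ is the last port of $g$, add the rest of its burst to $\mathcal B$, and let $z$ be the last packet of that burst. Lemma~\ref{lem:port}(a) still applies, and $\beta$ has grown by $x_g$. Since $z$ is emitted at $s_g\le t+6\varepsilon-m_{g,p}$,
\begin{equation}\label{eq:last}
W_g\ \ge\ m_{g,p}+\hat S(g,p)+x_g/R_p-6\varepsilon .
\end{equation}

\emph{Step 5: memory spreads within a regulator.} Let $f\ne g$ be in $F_{pq}$, neither of them isolated at $p$. Order $g$ first in its bundle at $p$, and $f$ last in its bundle. If the two bundles coincide, aim this bundle at $t$. Otherwise aim that of $g$ at $t$ and that of $f$ at $t+4\varepsilon$.

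The last packet of the burst of $g$ enters $p$ before the first packet of the burst of $f$. In the first case this is the order of emission, and in the second it follows from \eqref{eq:core}. The port and the regulator are FIFO, so the order is the same at $q$. By \eqref{eq:ends} at $q$,
\[
s_g+m_{g,q}\ \le\ s_f+m_{f,q}+\varepsilon .
\]
By \eqref{eq:aim}, $s_g\ge t-m_{g,p}$ and $s_f\le t+6\varepsilon-m_{f,p}$. Hence
\begin{equation}\label{eq:spread}
m_{f,q}-m_{f,p}\ \ge\ m_{g,q}-m_{g,p}-7\varepsilon .
\end{equation}

\emph{Step 6: summation.} Let $f$ be isolated at no port. By \eqref{eq:write} and \eqref{eq:spread}, $m_{f,p_{j+1}}-m_{f,p_j}\ge\hat C(p_j,p_{j+1})-14\varepsilon$ for $j<h$. Since $m_{f,p_1}=0$,
\begin{equation}\label{eq:sum}
m_{f,p_h}\ \ge\ \sum_{j<h}\hat C(p_j,p_{j+1})-14h\varepsilon .
\end{equation}
Combine this with \eqref{eq:last} and let $\varepsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

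When all flows are LRQ, none is isolated and $\Delta=0$, so $\hat S(g,p)=S(g,p)-\kappa_p$. At a port with no CDT, $\kappa_p=0$. At a well spaced port with CDT, the set $\mathcal B$ of Step~4 satisfies Lemma~\ref{lem:port}(b) with $\eta=7\varepsilon$, if $\varepsilon$ is small. So \eqref{eq:write}, \eqref{eq:last} and \eqref{eq:sum} hold with $S(g,p)-\kappa_p^*-O(\varepsilon)$ in place of $\hat S(g,p)$, where the constant depends only on the network. Together with $W_f\le D_f$, this proves (a).

For (b), take the execution of Step~1 up to $t_0$. It does not depend on $f$. As long as $a_f(n)=\theta_f(n)$, \eqref{eq:contract} gives $X_{f,p_h}(n)-a_f(n)\ge m_{f,p_h}$ for the packets emitted after $t_0$. This uses nothing about the other traffic. Now apply \eqref{eq:sum} and rescale $\varepsilon$. \qed

\subsection{Proofs of the Corollaries}

\emph{Corollary~\ref{cor:any}.} Finite latencies give $\Phi^*<\infty$, and \eqref{eq:contract} still holds at every port. So Step~1 is unchanged. Treat each flow as a bundle of its own. Steps~3 and~4 then use no ordering between different flows in the regulators, and Steps~2 and~5 are not needed. Sum \eqref{eq:write} for $g=f$ along the route and add \eqref{eq:last}, using Lemma~\ref{lem:port}(b) as above. \qed

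\emph{Corollary~\ref{cor:sp}.} A priority port offers the rate-latency service curve with the stated $R$ and $T$, and the upper bound \eqref{eq:S} depends only on this curve and on $c$ \cite{source,improved}.

For the lower bound, take $\mathcal B$ as in Lemma~\ref{lem:port}(b). Equation \eqref{eq:lindley} holds with $J=c$. By \eqref{eq:old}, the old packets have left by $t+\eta-P_{\min}(1-\rho/c)$, which is before $t$ if $\eta$ is small. Start a BE packet of size $\Lambda$ less than $\delta'$ before $t$, and make CDT greedy from $t$. Then $[t,Q]$ contains a time of at least $(\beta-l+\Lambda)/c-\delta'$ without CDT transmission. This gives \eqref{eq:start} with $\tau=0$, whose first term is now $T$. The rest of the proof is unchanged. \qed

\emph{Corollary~\ref{cor:lb}.} A bundle that contains a flow contains all flows with the same route.

In (a), let $L$ be the common value of $L_f$. There are at most $|F_p|/n$ bundles at $p$, so $\Delta(g,p)\le\frac2n(B_p-|F_p|L)\le\frac2nB_p-2L$. Therefore
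\begin{align*}
S(g,p)-\hat S(g,p)-\kappa_p
&\le\frac{\Delta(g,p)+L-\psi_g}{R_p}\\
&\le\frac2n\cdot\frac{B_p-\psi_g}{R_p}\le\frac2n\,S(g,p),
\end{align*}
and Theorem~\ref{thm:lb} gives the claim.

In (b), $S(g,p)$ does not depend on $g$. An LRQ flow $g$ on the route of $f$ has $\Delta(g,p_j)=0$, so $\hat C=C$ along this route. Finally $\Delta(f,p_h)=x_f$, which the last term in Theorem~\ref{thm:lb} cancels. \qed

\section{Proof of Theorem~\ref{thm:typical}}
\label{app:typical}

\begin{proof}
We first show a property of the sources alone.

(A) \emph{For every port $p$, all offsets $(o_f)_{f\in F_p}$ and every $\delta>0$, there are arbitrarily large $t$ such that each $f\in F_p$ emits a packet of size at least $L_f-\delta$ during $[t+o_f,\,t+o_f+\delta]$.}

In case (i) this is Kronecker's theorem. In case (ii) it suffices to treat rational offsets and small rational $\delta$. The emission times of $f$ form a non-lattice renewal process. For $\delta<M_f/r_f$, a window of length $\delta$ contains at most one emission. By Blackwell's renewal theorem \cite{feller}, the probability that it contains one has a positive limit as the window recedes. The size of that packet is independent of its emission time, and is at least $L_f-\delta$ with positive probability.

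Fix a large $\Theta$. Condition on the times and sizes of all emissions up to $i\Theta$, once all flows have started. The next emission of $f$ is then known and occurs within $P_f$. The flows are independent, so the event in (A) for $t=(i+\frac12)\Theta$ has conditional probability at least a positive constant. It is decided by time $(i+1)\Theta$. Hence it occurs for infinitely many $i$, almost surely.

Now fix an execution whose emissions satisfy (A). Since $a_f(n)=\theta_f(n)$, \eqref{eq:contract} shows that $X_{f,p}(n)-a_f(n)$ is nondecreasing in $n$. It is bounded, so it has a limit $m_{f,p}$.

Let $g\in F_p$. Apply (A) with $o_u=-m_{u,p}$ for $u\ne g$ and $o_g=-m_{g,p}+3\delta$. Take $t$ so large that all delays are within $\delta$ of their limits. The selected packets of the other flows enter $p$ during $[t-\delta,t+\delta]$. The selected packet $z$ of $g$ enters during $[t+2\delta,t+4\delta]$.

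Let $Q$ be the start time of $z$, and let $v$ be the time spent transmitting class A during $[t-\delta,Q]$. Then $cv\ge B-L_g-|F_p|\delta$. The credit is at most $I\Lambda/c$ at $t-\delta$ and is nonnegative at $Q$, so
\[
0\ \le\ I\Lambda/c+I(Q-t+\delta-v)-Zv .
\]
This means $Q-t+\delta\ge cv/J-\Lambda/c$. Hence $z$ spends at least $S_0(g,p)-O(\delta)$ in $p$. This happens for arbitrarily late packets and every $\delta>0$. If $g$ goes on to $q$, it follows that $m_{g,q}-m_{g,p}\ge S_0(g,p)$. If $p$ is its last port, its latency has limit superior at least $m_{g,p}+S_0(g,p)$.

In the same scenario, let $g$ and $u\ne g$ be in $F_{pq}$. Packet $z$ enters $p$ behind the selected packet of $u$, and at most $5\delta$ later. It enters $q$ no earlier than that packet. Letting $\delta\to0$ gives $m_{g,q}-m_{g,p}\ge m_{u,q}-m_{u,p}$. So this difference is the same for all flows of $F_{pq}$, and it is at least $\max_{g\in F_{pq}}S_0(g,p)$.

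Summing along the route gives the lower bounds. With no interference $S_0=S$, and the upper bounds of Section~\ref{subsec:notation} turn them into equalities.
\end{proof}

\section{Proof of Proposition~\ref{prop:resonance}}
\label{app:resonance}

\begin{proof}
Both flows have packets of size $1$ and period $20$. They start at a port $q_1$, meet again at $q_2$ and end at $q_3$. These three ports have $J=1$. Between $q_j$ and $q_{j+1}$, each flow crosses a private port with $J=1/20$, where it never waits. The transmission time there is $1$ for $f$ and $1+d_j$ for $g$, with $d_1=10$ and $d_2=11.5$.

At a shared port, a packet waits at most $1$. It waits $\omega>0$ only if a packet of the other flow entered $1-\omega$ before it. The bound $D_f$ is the total transmission time of $f$ plus $3$.

Shift the clock at $q_j$ by the transmission times of $f$ before $q_j$. Let $U_j(n)+20n$ and $V_j(n)+20n$ be the times at which the $n$th packets of $f$ and $g$ enter $q_j$. Let $\omega_j(n)$ and $\omega_j'(n)$ be their waiting times there. Then $U_j$ and $V_j$ are nondecreasing, and
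\begin{align*}
U_{j+1}(n)&=\max_{m\le n}\big(U_j(m)+\omega_j(m)\big),\\
V_{j+1}(n)&=d_j+\max_{m\le n}\big(V_j(m)+\omega_j'(m)\big).
\end{align*}

Suppose that packet $n_3$ of $f$ has latency at least $D_f-\varepsilon$. We derive a contradiction for small $\varepsilon$; all numerical values below hold up to $O(\varepsilon)$. Choose the origin so that $U_1(n_3)=0$. Following the maxima backwards gives $n_1\le n_2\le n_3$ with
\[
U_1(n_1)+\omega_1(n_1)+\omega_2(n_2)+\omega_3(n_3)\ \ge\ 3-\varepsilon .
\]
So $U_1=0$ and $U_2=1$ on $[n_1,n_3]$, $U_3(n_3)=2$, and $\omega_j(n_j)=1$ for each $j$. Hence some packet $k_j$ of $g$ enters $q_j$ at time $20n_j+j-1$. The emission times of $k_1,k_2,k_3$ lie in
\[
\{20n_1\},\qquad 20n_2-[9,10],\qquad 20n_3-[19.5,21.5].
\]
Distinct emissions of $g$ are at least $20$ apart. This excludes $n_1=n_2$ and $n_2=n_3$, so $k_1<k_2<k_3$. Also $V_1(k_3)-V_1(k_2)$ is nonnegative and lies in $[7.5,10.5]$ modulo $20$, so it is at least $7.5$.

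Following the maxima for $g$ gives $i_1\le i_2\le k_3$ with
\[
V_3(k_3)=21.5+V_1(i_1)+\omega_1'(i_1)+\omega_2'(i_2).
\]
Since $V_3(k_3)\ge21.5+V_1(k_3)$, we have $V_1(i_1)\ge V_1(k_3)-2$, and so $i_1>k_2$. Packet $i_2$ thus enters $q_2$ between packets $n_2$ and $n_3$ of $f$, at a time in $[6.5,11.5]$ modulo $20$. During this period $f$ enters $q_2$ at times $1$ modulo $20$. Hence $\omega_2'(i_2)=0$.

As $V_3(k_3)=2$ modulo $20$, packet $i_1$ starts at $q_1$ at a time $0.5$ modulo $20$, between $20n_1$ and $20n_3$. A packet of $f$ entered $q_1$ half a unit earlier. If it is ahead of $i_1$, then $i_1$ cannot start so soon, by \eqref{eq:lindley}. If it is behind, then $i_1$ has waited at least $0.5$, which requires a second packet of $f$ within $2$ units of the first. Both cases are impossible.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\begin{proof}
For every fixed $\varepsilon>0$, it is NP-hard to approximate the independence number $\alpha$ of an $n$-vertex graph within $n^{1-\varepsilon}$ \cite{zuckerman}. Take a graph with edges $e=1,\dots,m$. A port of \emph{spacing} $d$ has $J=1/d$, $c=2J$ and no interference. All packets have size $1$.

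Each vertex $v$ gives an LB flow with $b_v=2$ and any period $P_v\ge1$. It first crosses a private port of spacing $P_v$. It then crosses stages $e=1,\dots,m$, made of ports of spacing $4^{-e}$. At stage $e$ the two ends of edge $e$ share a port, and every other flow has a private one. All flows end at a common port of spacing $d=4^{-m}/(2n+2)$. The flow $f$ is LRQ with $P_f\ge1$ and crosses only this port. Every port satisfies $\rho\le R$, and with all periods equal to $1$ the description has polynomial size. We show that
\begin{equation}\label{eq:alpha}
W_f=(\alpha+\tfrac12)\,d,
\end{equation}
which proves the theorem because $|F|=n+1$.

\emph{The regulators never act.} Consider the network without them. Packets of $v$ leave their first port at least $P_v$ apart. We claim that no packet waits more than $4^{-e}$ at stage $e$. By induction, the total wait in earlier stages is below $1/3$. So packets of one flow enter stage $e$ at least $2/3$ apart. Among three consecutive packets at a port of this stage, two belong to the same flow. As $2/3>2\cdot4^{-e}$, a train has at most two packets, which proves the claim.

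Hence packets $i<j$ of $v$ reach each later port at least $(j-i)P_v-1/3\ge(j-i-1)P_v$ apart. This is the LB contract with $b_v=2$. So restoring the regulators delays no packet.

\emph{Upper bound.} Let $e=\{u,v\}$. Any packet of $u$ and any packet of $v$ start at least $4^{-e}$ apart at stage $e$. From there to the last port they have equal transmission times, and each waits less than $4^{-e}/3$ in total. So they enter the last port more than $\frac23\,4^{-m}$ apart. The same is true of two packets of one flow.

At the last port, the first $n+2$ packets of a train (or all of them, if there are fewer) enter within $(n+1)d=\frac12\,4^{-m}$ of each other. They therefore belong to distinct flows, and the corresponding vertices form an independent set. So a train has at most $\alpha+1$ packets, and a packet of $f$ waits at most $\alpha d$.

\emph{Lower bound.} Let each flow of a maximum independent set emit one packet, timed so that all leave their first ports together. They share no port at any stage, so they enter the last port together. A packet of $f$ emitted just afterwards waits arbitrarily close to $\alpha d$. Its transmission takes $d/2$, which proves \eqref{eq:alpha}.
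\end{proof}

\end{document}
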